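\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Pt}{\mathcal{P}_2}
\newcommand{\En}{\mathcal{E}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dev}{\mathsf{d}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rmk}[thm]{Remark}
\newtheorem*{hypP}{Hypotheses (P)}
\newtheorem*{hypC}{Hypotheses (C)}

\title{Sharp Turnpike Bounds for Deterministic Meanfield Optimal Control Problems with Unstable Passive Variables}
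\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much of the meanfield turnpike theorem of Bonnet-Weill, Colombo, Shishmintsev and Tr\'elat can survive without its vertical stabilizability hypothesis. We consider systems in which some variables are passive, that is, controlled only through the mean field. Fix a horizontally stabilizable stationary measure at which the passive dynamics has an unstable eigenvalue, and let $\Theta$ be the mean divergence of this dynamics. For initial data whose passive marginal has finite entropy, we prove that the integral over $[0,T]$ of the squared Wasserstein distance to the stationary measure is at least of order $\log T$, $T^{1/3}$ or $T$, according as $\Theta<0$, $\Theta=0$ or $\Theta>0$, whatever the control. These three orders are attained, and are those of the optimal cost, in a class of smooth nonlocal problems with at least two passive variables and enough actuators, when the stationary measure consists of finitely many atoms of equal mass and the initial datum is concentrated near them. For one source and one sink in this class, the time-averaged Eulerian turnpike property holds if and only if $\Theta\le0$ and the two masses are equal, whereas its Lagrangian counterpart never holds.
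\end{abstract}

{\footnotesize
\textbf{Keywords:} Meanfield Optimal Control, Turnpike Property, Vertical Stabilizability, Entropy, Lower Bounds.

\textbf{MSC2020 Subject Classification:} 49N80, 49Q22, 93C10, 93D15.}

\tableofcontents

\section{Introduction}

An optimal control problem has the turnpike property when its solutions over a long horizon remain near a steady state for most of the time. The exponential form of this property is classically derived from the stabilizability and detectability of the linearized problem \cite{TZ15,TZZ18}. Bonnet-Weill, Colombo, Shishmintsev and Tr\'elat \cite{BCST26} recently brought this approach to the meanfield problem
\begin{equation*}
(\mathcal P)\quad\left\{
\begin{aligned}
V_T(\mu^0):=\inf_{(\mu,u)}\ &\int_0^T\!\!\int_{\R^d}L\big(\mu(t),x,u(t,x)\big)\dd\mu(t)(x)\dd t+\varphi(\mu(T)),\\
\text{s.t. }\ &\partial_t\mu(t)+\Div_x\big(v(\mu(t),\cdot,u(t,\cdot))\,\mu(t)\big)=0,\qquad \mu(0)=\mu^0.
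\end{aligned}\right.
\end{equation*}
Their Theorem 4.8 states that, under a smallness condition, optimal curves satisfy
\begin{equation}\label{eq:exp}
W_2(\mu_T(t),\bar\mu)\le C\big(e^{-\alpha t}+e^{-\alpha(T-t)}\big)\qquad\text{for all }t\in[0,T],
\end{equation}
where $\bar\mu$ is a stationary measure. Its assumptions, labelled (ET), include two stabilizability conditions.
\begin{itemize}
\item[$\diamond$] The \emph{horizontal} condition bears on the full linearization, in which displacing some agents acts on all the others through the mean field. It is read off the Wasserstein Hessian of the Hamiltonian.
\item[$\diamond$] The \emph{vertical} condition bears on the linearization with frozen mean field. It governs the spreading of agents that share the same stationary position.
\end{itemize}

We ask how far the second condition can be relaxed. We do so for states $x=(y,z)\in\R^k\times\R^n$ and dynamics of the form
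\begin{equation}\label{eq:passive}
v(\mu,x,u)=\big(f(\mu,x,u),\,g(\mu,z)\big),
\end{equation}
in which case we call $z$ a \emph{passive} variable. This covers populations driven by a common signal, such as controlled Liouville equations \cite{Bro12}, the signal being the mean of $y$. Let $\bar\rho$ be the $z$-marginal of $\bar\mu$, and set
\begin{equation}\label{eq:Theta}
S:=\supp\bar\rho,\qquad A(z):=\D_zg(\bar\mu,z),\qquad \Theta:=\int_{\R^n}\tr A(z)\dd\bar\rho(z).
\end{equation}
Vertical stabilizability requires $A(z)$ to be Hurwitz at every point of $S$. In a linear model, no control affects the fluctuations of $z$ around its mean, and an unstable eigenvalue makes a diffuse population spread exponentially. In a nonlinear model, the mean field can rotate and exchange clusters of agents. One may then still hope for the \emph{averaged turnpike property}
\begin{equation}\label{eq:avg}
\lim_{T\to+\infty}\frac1T\int_0^TW_2(\mu_T(t),\bar\mu)^2\dd t=0.
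\end{equation}

\paragraph*{Overview of contributions.}
Our first result is a lower bound which holds for every control, and hence for every cost. Assume horizontal stabilizability, Lipschitz bounds on $g$ and $\D_zg$, and that the $z$-marginal of $\mu^0$ has finite entropy. Theorem \ref{thm:lower} shows that \eqref{eq:exp} is impossible unless $A$ is Hurwitz on $S$. If $A$ has an eigenvalue with positive real part somewhere on $S$, it gives for large $T$
\begin{equation}\label{eq:omega}
\int_0^TW_2(\mu(t),\bar\mu)^2\dd t\ \ge\ c\,\omega_\Theta(T),\qquad
\omega_\Theta(T):=\begin{cases}\log T&\text{if }\Theta<0,\\ T^{1/3}&\text{if }\Theta=0,\\ T&\text{if }\Theta>0.\end{cases}
\end{equation}

Our second result is that the three orders are optimal. Theorem \ref{thm:sharp} treats a class of problems with $n\ge2$, a general smooth interaction kernel, sufficiently many actuators and a coercive cost. These satisfy all of (ET) except possibly vertical stabilizability. Suppose that $\bar\rho$ is uniform on a finite set, and that the initial datum is as above and concentrated near $\bar\mu$. Then $V_T(\mu^0)$ is bounded if there is no unstable eigenvalue, and is of exact order $\omega_\Theta(T)$ otherwise. Thus, for the averaged property, the pointwise spectral condition can be replaced in this class by the single inequality $\Theta\le0$, and by nothing weaker.

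Our third group of results shows that this threshold is a collective effect. An atom at which volumes expand can be sustained because its population is repeatedly exchanged with those of the other atoms. In that situation the Lagrangian turnpike property fails even on average (Proposition \ref{prop:lag}), so \eqref{eq:avg} cannot be obtained by lifting around a stationary random variable as in \cite{BCST26}. The exchange also depends on the masses: a sink can sustain a source only if both have the same mass (Theorem \ref{thm:mass} and Corollary \ref{cor:two}). Finally, Proposition \ref{prop:saddle} gives an explicit analytic example in which the three orders hold without smallness, although every finitely supported initial datum has bounded cost.

\paragraph*{Related works.}
Besides \cite{BCST26}, meanfield turnpike estimates are available for strictly dissipative problems \cite{HZ25}, linear-quadratic problems \cite{BJ26} and displacement monotone games \cite{CM24}. The long-time behaviour of the value function for coercive Hamiltonians on the torus is described in \cite{BZ26}. Obstructions to stabilization in $W_2$ caused by the regularity of flows appear in \cite{PR24}. We are not aware of earlier versions of the bounds \eqref{eq:omega}, of the critical exponent $1/3$, or of the dependence on the masses.

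Several of our tools come from elsewhere. For a single linear system, negativity of the trace is the known threshold for stabilization by persistent vibrations or rotations \cite{Mee80,CDI07}. Mixing Lyapunov exponents by occasional rotations goes back to Millionshchikov and Ma\~n\'e, see \cite{Boc02,AB03}, and Lemma \ref{lem:rot} is an elementary instance of this idea. The link between entropy production and mean divergence is classical \cite{Rue96}, and volume growth is a standard source of lower bounds in control \cite{CK09}. The first step of Lemma \ref{lem:res} is a cone argument in the spirit of the volume lemma of \cite{BR75}, and the times used in Theorem \ref{thm:mass} are chosen as in Pliss's lemma \cite{Pli72}. The controllability of finite ensembles by a common signal is studied in \cite{AS20}.

\paragraph*{Organization of the paper.}
Section \ref{sec:prelim} fixes the setting. The lower bounds are proven in Section \ref{sec:lower}, and the matching constructions are in Section \ref{sec:sharp}. Section \ref{sec:conc} lists open questions, and Appendix \ref{app} verifies the elementary properties of the model class. No result of \cite{BCST26} is used in the proofs.

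\section{Preliminaries}\label{sec:prelim}

\paragraph*{Notation and admissible curves.}
We write $\Pt(\R^d)$ for the probability measures with finite second moment, $W_q$ for the Wasserstein distances, $\mathcal L^n$ for the Lebesgue measure and $\B(a,r)$ for closed balls. The largest real part of an eigenvalue of a matrix $A$ is denoted by $\mathsf s(A)$. The $z$-marginals of $\mu$, $\mu(t)$ and $\mu^0$ are always called $\rho$, $\rho(t)$ and $\rho^0$. Between functions of $T$, the symbol $\asymp$ means that their ratio stays between two positive constants for large $T$.

A pair $(\mu(\cdot),u)$ is \emph{admissible} if $\mu:[0,T]\to\Pt(\R^d)$ is absolutely continuous, the Borel control $u$ and the velocity $v(\mu(t),x,u(t,x))$ are square integrable for $\mu(t)\dd t$, and the constraints of $(\mathcal P)$ hold in the sense of distributions. We fix a \emph{stationary pair} $(\bar\mu,\bar u)$, meaning that $\bar\mu\in\Pt(\R^d)$ and $v(\bar\mu,x,\bar u(x))=0$ for $\bar\mu$-almost every $x$.

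\paragraph*{Horizontal and vertical stabilizability.}
In \cite[Section 4.2]{BCST26}, the linearized dynamics acts on $L^2_{\bar\nu}$, where $\bar\nu$ is a stationary state-costate-control measure with state marginal $\bar\mu$. It is given by the bounded operators
\begin{equation*}
\mathcal H_{px}\xi=\D_xv\,\xi+\int\D_\mu v(x')\,\xi(x',p',u')\dd\bar\nu(x',p',u'),\qquad \mathcal H_{pu}=\D_uv .
\end{equation*}
Horizontal stabilizability means that $\mathcal H_{px}+\mathcal H_{pu}\mathcal F$ generates an exponentially stable semigroup for some bounded $\mathcal F$. Vertical stabilizability is the same property for the multiplication operators $(\D_xv,\D_uv)$. These are the first halves of (ET)-$(iii)$ and (ET)-$(v)$, up to a preliminary feedback which does not affect stabilizability.

\begin{hypP}
The dynamics has the form \eqref{eq:passive}, with $g$ and $\D_zg$ continuous on $\Pt(\R^d)\times\R^n$. There are $q\in\{1,2\}$ and $\Lambda>0$ such that the following holds for all $\mu,z,z'$.
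\begin{enumerate}
\item[$(i)$] $|g(\mu,z)-g(\bar\mu,z')|\le\Lambda\big(|z-z'|+(1+|z|)W_q(\mu,\bar\mu)\big)$.
\item[$(ii)$] $|\D_zg(\mu,z)-\D_zg(\bar\mu,z')|\le\Lambda\big(|z-z'|+W_q(\mu,\bar\mu)\big)$.
\item[$(iii)$] The stationary pair is horizontally stabilizable, or $S$ is finite.
\end{enumerate}
\end{hypP}

By continuity, $g(\bar\mu,\cdot)$ vanishes on $S$. Item $(iii)$ is used only through the next lemma.

\begin{lem}[Non-Hurwitz points are isolated atoms]\label{lem:iso}
Under Hypotheses \textnormal{(P)}, every $a\in S$ with $\mathsf s(A(a))\ge0$ is isolated in $S$.
\end{lem}

\begin{proof}
We may assume that $\mathcal G:=\mathcal H_{px}+\mathcal H_{pu}\mathcal F$ is exponentially stable. Take a unit vector $e\in\mathbb C^n$ with $e^*A(a)=\lambda e^*$ and $\mathrm{Re}\,\lambda\ge0$, so that $\mathcal G-\lambda$ is invertible. If $a$ is not isolated, the sets $S_r:=\{0<|z-a|<r\}$ have masses $p_r:=\bar\rho(S_r)>0$ which tend to $0$ with $r$. Consider the unit vectors $\zeta_r:=p_r^{-1/2}\mathbf 1_{S_r}(z)\,(0,e)$.

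The $z$-component of $\mathcal G\xi$ is $A(z)\xi^z+\int\D_\mu g(\bar\mu,z)\,\xi\dd\bar\nu$, and by (P)-$(i)$ the integral is bounded by $C\|\xi\|$ for $z$ near $a$. Hence
\[|\langle(\mathcal G-\lambda)\xi,\zeta_r\rangle|\le C(r+\sqrt{p_r})\|\xi\|.\]
Taking $\xi=(\mathcal G-\lambda)^{-1}\zeta_r$ and letting $r\to0$ gives a contradiction.
\end{proof}

\paragraph*{Deviation, flows and entropy.}
We shall bound from below the following deviation, which is weaker than $W_2$:
\begin{equation}\label{eq:dev}
\dev(\mu)^2:=W_q(\mu,\bar\mu)^2+\int_{\R^n}\dist(z,S)^2\dd\rho(z)\ \le\ 2\,W_2(\mu,\bar\mu)^2 .
\end{equation}
Along an admissible curve, we set
\[w(t):=\dev(\mu(t)),\qquad \En:=\int_0^Tw(t)^2\dd t.\]
The function $w$ is continuous, and $W_1(\rho(t),\bar\rho)\le w(t)$.

The marginal $\rho(\cdot)$ solves the continuity equation with velocity $g(\mu(t),\cdot)$. This field is continuous, and $C^1$ and globally Lipschitz in $z$ uniformly on $[0,T]$. It therefore generates a flow of $C^1$ diffeomorphisms $\Phi_{s,t}$, and $\rho(t)=(\Phi_{s,t})_\sharp\rho(s)$ by the representation formula \cite[Proposition 8.1.8]{AGS08}.

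For $\rho\in\Pt(\R^n)$, let $\Ent(\rho):=\int\rho\log\rho\dd z$ if $\rho$ has a density, and $\Ent(\rho):=+\infty$ otherwise. If $\Ent(\rho^0)$ is finite, Liouville's formula for $\det\D\Phi_{0,t}$ and (P)-$(ii)$ give
\begin{equation}\label{eq:balance}
\Ent(\rho(t))=\Ent(\rho^0)-\int_0^t\!\!\int\Div_zg(\mu(s),z)\dd\rho(s)(z)\dd s\ \le\ \Ent(\rho^0)-\Theta t+2n\Lambda\sqrt{t\,\En}.
\end{equation}
For a bound in the other direction, apply the Gibbs inequality $\int\phi\dd\rho\le\Ent(\rho)+\log\int e^\phi\dd z$ to $\phi=\theta\mathbf 1_K-|z|$, with $\theta\ge0$ and $K$ a Borel set. Writing $c_n:=\int e^{-|z|}\dd z$, we get
\begin{equation}\label{eq:gibbs}
\Ent(\rho)\ \ge\ \theta\,\rho(K)-\int|z|\dd\rho-\log\big(c_n+e^\theta\mathcal L^n(K)\big).
\end{equation}

\section{Lower bounds for arbitrary controls}\label{sec:lower}

We first prove \eqref{eq:omega}. We then describe two situations in which a linear lower bound holds regardless of the sign of $\Theta$.

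\subsection{Lower bounds in the Eulerian framework}

\begin{thm}[The three lower bounds]\label{thm:lower}
Assume Hypotheses \textnormal{(P)}, and let $\mu^0\in\Pt(\R^d)$ satisfy $\Ent(\rho^0)<+\infty$.
\begin{enumerate}
\item[$(a)$] If $\mathsf s(A(a))\ge0$ for some $a\in S$, then no family $(\mu_T)_{T>0}$ of admissible curves starting from $\mu^0$ satisfies \eqref{eq:exp} with $C,\alpha>0$ independent of $T$.
\item[$(b)$] If $\mathsf s(A(a))>0$ for some $a\in S$, then there are $c>0$ independent of $\mu^0$, and $T_0=T_0(\mu^0)$, such that every admissible curve starting from $\mu^0$ with $T\ge T_0$ satisfies
\[\int_0^T\dev(\mu(t))^2\dd t\ \ge\ c\,\omega_\Theta(T).\]
\end{enumerate}
\end{thm}

\begin{rmk}[On the assumptions]
Passivity cannot be replaced by the mere failure of vertical stabilizability. The system $\dot y=u_1$, $\dot z=z+yu_2$ has an unstable uncontrollable mode at the origin. Yet each agent can be brought there in finite time, by steering $y$ to $1$, then $z$ to $0$, then $y$ to $0$. Some assumption on $\rho^0$ is also needed, by Proposition \ref{prop:saddle}-$(b)$.
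\end{rmk}

The proof compares two estimates of the entropy. By the next lemma, a population can rest near an unstable atom for a time $\tau$ only if its entropy is at least of order $\tau$. On the other hand, \eqref{eq:balance} limits the entropy that is available.

\begin{lem}[Resting requires concentration]\label{lem:res}
Assume Hypotheses \textnormal{(P)}. Let $a$ be isolated in $S$, let $p:=\bar\rho(\{a\})$, and let $\lambda<\mathsf s(A(a))$. There are $\eta\in(0,1]$ and $M>0$ with the following property. Suppose that an admissible curve satisfies
\[w(s)^2\le\eta\qquad\text{and}\qquad\int_s^{s+\tau}w(t)^2\dd t\le\eta\]
for some $[s,s+\tau]\subset[0,T]$ with $\tau\in\mathbb N$. Then there is a compact set $K$ with $\rho(s)(K)\ge p/2$, such that $\dist(\cdot,S)=|\cdot-a|\le1$ on $\Phi_{s,s+\tau}(K)$ and
\begin{equation}\label{eq:vol}
\mathcal L^n\big(\{z\in K:\ |\Phi_{s,s+\tau}(z)-a|\le\delta\}\big)\le M\delta\,e^{-\lambda\tau}\qquad\text{for all }\delta>0.
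\end{equation}
In particular $\mathcal L^n(K)\le Me^{-\lambda\tau}$.
\end{lem}

\begin{proof}
Write $A:=A(a)$. Take $r\in(0,1]$ so small that $\dist(z,S)=|z-a|$ on $\B(a,r)$, and set
\[K:=\big\{z:\ \Phi_{s,t}(z)\in\B(a,r)\text{ for all }t\in[s,s+\tau]\big\}.\]

\noindent\textit{Step 1 -- The volume.}
Increasing $\lambda$ strengthens the claim, so we may assume that every eigenvalue of $A$ has real part either equal to $\mathsf s(A)$ or smaller than $\lambda$. Let $\R^n=E^+\oplus E^-$ be the corresponding invariant splitting, where $E^-$ may be trivial. For some $\varepsilon\in(0,e^\lambda)$ and suitable norms,
\[\|e^A\xi\|\ge(e^\lambda+\varepsilon)\|\xi\|\ \text{ on }E^+,\qquad\|e^A\xi\|\le(e^\lambda-\varepsilon)\|\xi\|\ \text{ on }E^-.\]
We equip $\R^n$ with $\|\xi\|:=\max\{\|\xi^+\|,\|\xi^-\|\}$.

For $z,z'\in K$, the difference $\xi(t):=\Phi_{s,t}(z)-\Phi_{s,t}(z')$ satisfies $|\dot\xi-A\xi|\le\Lambda(r+w)|\xi|$ by (P)-$(ii)$. The integral of $w$ over a unit subinterval is at most $\sqrt\eta$. For $r$ and $\eta$ small, Gr\"onwall's lemma thus gives
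\[\|\xi(t+1)-e^A\xi(t)\|\le C(r+\sqrt\eta)\|\xi(t)\|\le\varepsilon\|\xi(t)\|.\]
Consequently $\|\xi^-(t)\|\le\|\xi^+(t)\|$ implies
\[\|\xi^-(t+1)\|\le e^\lambda\|\xi^+(t)\|\le\|\xi^+(t+1)\|.\]
By induction, $\|\xi(s+\tau)\|\ge e^{\lambda\tau}\|z-z'\|$ whenever $z-z'\in E^+$. The set in \eqref{eq:vol} therefore meets each line parallel to a fixed vector of $E^+$ in a set of diameter at most $C\delta e^{-\lambda\tau}$. It is contained in $\B(a,1)$, so \eqref{eq:vol} follows from Fubini's theorem.

\medskip\noindent\textit{Step 2 -- The mass.}
The radius $r$ is now fixed. Testing $W_1(\rho(s),\bar\rho)\le\sqrt\eta$ against $(1-2|z-a|/r)_+$ gives
\[\rho(s)(\B(a,r/2))\ge p-2\sqrt\eta/r.\]
A trajectory starting in $\B(a,r/2)\setminus K$ crosses the annulus $\{r/2\le|z-a|\le r\}$, where its speed is at most $C(1+w)$. The duration $h$ of the crossing satisfies $r/2\le C(h+\sqrt h)$, so $h\ge h_0$ for some $h_0>0$ independent of $\eta\le1$. Along such a trajectory,
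\[\int_s^{s+\tau}\dist(\Phi_{s,t}(z),S)^2\dd t\ge h_0r^2/4.\]
The left-hand side has $\rho(s)$-integral at most $\eta$. Hence $\rho(s)(K)\ge p-2\sqrt\eta/r-4\eta/(h_0r^2)$, which is at least $p/2$ for $\eta$ small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
By Lemma \ref{lem:iso}, the point $a$ is isolated in $S$. Let $p>0$ be its mass.

\medskip\noindent\textit{Step 1 -- Proof of $(a)$.}
Assume \eqref{eq:exp}. Then $\En$ is bounded uniformly in $T$, and $w(t)\le C'e^{-\alpha t}$ on $[0,T/2]$. Take $\lambda:=-\alpha/2$, and fix $s$ so large that Lemma \ref{lem:res} applies for every $\tau\in\mathbb N$ with $T:=2(s+\tau)$.

Let $\delta:=2C'p^{-1/2}e^{-\alpha\tau}$. By Chebyshev's inequality at time $s+\tau$, the set in \eqref{eq:vol} has $\rho_T(s)$-mass at least $p/2-p/4$. Its volume is at most $Ce^{-\alpha\tau/2}$. Then \eqref{eq:gibbs} with $\theta=\alpha\tau/2$ gives $\Ent(\rho_T(s))\ge p\alpha\tau/8-C$. This contradicts \eqref{eq:balance} as $\tau\to+\infty$.

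\medskip\noindent\textit{Step 2 -- The case $\Theta>0$.}
We may assume $\En\le T/2$. Then $w(s)\le1$ for some $s\in[T/2,T]$. Using \eqref{eq:gibbs} with $K=\emptyset$, and then \eqref{eq:balance}, we find
\[-C\le\Ent(\rho(s))\le\Ent(\rho^0)-\Theta T/2+2n\Lambda\sqrt{T\En}.\]
For large $T$ this yields $\En\ge(\Theta/(8n\Lambda))^2\,T$.

\medskip\noindent\textit{Step 3 -- The length of quiet intervals when $\Theta\le0$.}
Fix $\lambda\in(0,\mathsf s(A(a)))$, and let $\eta$ be given by Lemma \ref{lem:res}. Call $[t_1,t_2]\subset[0,T]$ \emph{quiet} if $\int_{t_1}^{t_2}w^2\le\eta$.

In a quiet interval of length at least $2$, choose $s\in[t_1,t_1+1]$ with $w(s)^2\le\eta$, and let $\tau:=\lfloor t_2-t_1-1\rfloor$. Lemma \ref{lem:res} and \eqref{eq:gibbs} with $\theta=\lambda\tau$ give $\Ent(\rho(s))\ge p\lambda\tau/2-C$. Comparing with \eqref{eq:balance}, we see that every quiet interval satisfies
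\begin{equation}\label{eq:quiet}
t_2-t_1\ \le\ C_0+C_1\Big(|\Theta|\,t_1+\sqrt{(t_1+1)\En}\Big).
\end{equation}
Here $C_0\ge2$ depends on $\Ent(\rho^0)$, while $C_1$ and $\eta$ do not depend on $\mu^0$. From now on $T\ge C_0^2$.

\medskip\noindent\textit{Step 4 -- The case $\Theta=0$.}
Divide $[0,T]$ into $J:=\lfloor\En/\eta\rfloor+1$ equal intervals. One of them is quiet. Since $\En\le J$, inequality \eqref{eq:quiet} gives
\[T/J\le C_0+C_1\sqrt{2TJ}\le(1+2C_1)\sqrt{TJ}.\]
Thus $J\ge(1+2C_1)^{-2/3}\,T^{1/3}$, and we conclude from $\En\ge\eta(J-1)$.

\medskip\noindent\textit{Step 5 -- The case $\Theta<0$.}
We may assume $\En\le\sqrt T$. Let $b:=3+C_1(|\Theta|+2)$. For $t_1\ge\sqrt T$, the right-hand side of \eqref{eq:quiet} is at most $(b-2)t_1$. Hence none of the intervals $[b^j\sqrt T,b^{j+1}\sqrt T]\subset[0,T]$, $j\ge0$, is quiet. It follows that $\En\ge\eta\lfloor\log T/(2\log b)\rfloor$.
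\end{proof}

\subsection{Lower bound in the Lagrangian framework}

Let $(\Omega,\mathbb P)$ be a probability space. A \emph{Lagrangian trajectory} is an absolutely continuous curve $X=(Y,Z)$ in $L^2_{\mathbb P}(\Omega,\R^d)$ solving $\dot X=v(X_\sharp\mathbb P,X,u)$ for some control $u$ defined on $[0,T]\times\Omega$. In this framework the trace cannot be averaged over the atoms.

\begin{prop}[One expanding atom rules out Lagrangian turnpikes]\label{prop:lag}
Assume Hypotheses \textnormal{(P)} and $\Ent(\rho^0)<+\infty$. Suppose that $\tr A(a)>0$ at some atom $a$ of $\bar\rho$. Then there are $c,T_0>0$ such that
\[\int_0^T\|X(t)-\bar X\|_{L^2_{\mathbb P}}^2\dd t\ge cT\]
for all $T\ge T_0$, every Lagrangian trajectory with initial law $\mu^0$, and every $\bar X=(\bar Y,\bar Z)$ with law $\bar\mu$.
\end{prop}

\begin{proof}
Let $p:=\bar\rho(\{a\})$, $\hat w(t):=\|X(t)-\bar X\|_{L^2_{\mathbb P}}$ and $\hat\En:=\int_0^T\hat w^2$. Let $\hat\rho(t)$ be the law of $Z(t)$ conditioned on $\{\bar Z=a\}$. It is transported by the flow of $g(X(t)_\sharp\mathbb P,\cdot)$, and
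\[\int|z-a|\dd\hat\rho(t)\le p^{-1/2}\hat w(t),\qquad W_q(X(t)_\sharp\mathbb P,\bar\mu)\le\hat w(t).\]
Since $\hat\rho(0)\le\rho^0/p$, its entropy is at most $C_0:=\int(\rho^0/p)\log_+(\rho^0/p)\dd z$, which is finite and independent of $\bar X$. As in \eqref{eq:balance}, we obtain
\[\Ent(\hat\rho(t))\le C_0-t\tr A(a)+n\Lambda(1+p^{-1/2})\sqrt{t\,\hat\En}.\]
Step 2 of the previous proof now applies to $\hat\rho$ and $\hat w$.
\end{proof}

\subsection{An obstruction due to the masses}

Call $a\in S$ a \emph{sink} if $A(a)$ is Hurwitz, and a \emph{source} if $-A(a)$ is Hurwitz. A population that has rested at a sink is too concentrated to be split quickly. Likewise, a population about to rest at a source is too concentrated to have been assembled quickly. This constrains the masses.

\begin{thm}[A source with no partner]\label{thm:mass}
Assume Hypotheses \textnormal{(P)} with $S$ finite. Suppose that there is a source $a$ such that every other atom of $\bar\rho$ is either strictly lighter than $a$, or a sink strictly heavier than $a$. If $\rho^0$ has no atoms, there are $c,T_0>0$ such that every admissible curve starting from $\mu^0$ with $T\ge T_0$ satisfies $\int_0^T\dev(\mu(t))^2\dd t\ge cT$.
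\end{thm}

This applies for instance when $S$ consists of sinks and at least one source, with pairwise distinct masses: take for $a$ the heaviest source.

\begin{proof}
Let $p:=\bar\rho(\{a\})$, and let $S'$ be the possibly empty set of atoms heavier than $a$.

\medskip\noindent\textit{Step 1 -- Good times.}
Choose a smooth Riemannian metric on $\R^n$ which is Euclidean outside a compact set. We take it constant near each $a'\in S'$ and near $a$, equal there to a Lyapunov scalar product for $A(a')$ and $-A(a)$ respectively. In this proof, lengths, balls and diameters refer to this metric.

The logarithmic growth rate of the length of a tangent vector transported by the flow is bounded in modulus by $C_1(1+w^2)$. Moreover, there are $r,\lambda,\delta>0$ such that the balls $\B(a',4r)$, $a'\in S$, are disjoint, and such that the following holds whenever $w(t)\le\delta$: the growth rate is at most $-\lambda$ on $\B(a',4r)$ for $a'\in S'$, and at least $\lambda$ on $\B(a,4r)$. We call such times \emph{good}.

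Fix $\varepsilon>0$ with $3\varepsilon<p$ and $3\varepsilon<|p-\bar\rho(\{a'\})|$ for all $a'\in S\setminus\{a\}$. After decreasing $\delta$, we have at good times
\begin{equation}\label{eq:masses}
\sum_{a'\in S}\big|\rho(t)(\B(a',r))-\bar\rho(\{a'\})\big|+\rho(t)\Big(\R^n\setminus\bigcup_{a'\in S}\B(a',r)\Big)\le\varepsilon .
\end{equation}
This has the following consequence.
\begin{itemize}
\item[$(\ast)$] At a good time, a compact set of diameter less than $3r$ and mass $p'>\varepsilon$ lies in $\B(a',4r)$ for some $a'\in S$ with $\bar\rho(\{a'\})\ge p'-\varepsilon$.
\end{itemize}

Let $h:=\lambda-C_2w^2$, with $C_2$ so large that $h\le-C_1(1+w^2)$ whenever $w>\delta$, and let $H(t):=\int_0^th$. We may assume $C_2\En<\lambda T/2$. Let $s_0$ be a minimum point and $s_1$ a maximum point of $H$ on $[0,T]$. From $H(s_0)\le0$ and $H(s_1)\ge H(T)$ we get
\begin{equation}\label{eq:pliss}
\lambda s_0\le C_2\En,\qquad\lambda s_1\ge H(s_1)\ge\lambda T-C_2\En.
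\end{equation}
Hence $s_0<T/2<s_1$. It follows that $h(s_0)\ge0$ and $h(s_1)\ge0$, so both times are good.

\medskip\noindent\textit{Step 2 -- The heavy sinks keep their agents.}
For $a'\in S'$, the set $K_{a'}(t):=\Phi_{s_0,t}(\B(a',r))$ has constant $\rho(t)$-mass, larger than $p+2\varepsilon$. As long as its diameter is less than $3r$, property $(\ast)$ places it at good times in
\[\mathcal U:=\bigcup_{a''\in S'}\B(a'',4r).\]
The growth rate on $K_{a'}(t)$ is then at most $-h(t)$, whether $t$ is good or not. Applying this to the images of radii, we find $\diam K_{a'}(t)\le2re^{H(s_0)-H(t)}\le2r$. By continuity, these conclusions hold on all of $[s_0,T]$.

\medskip\noindent\textit{Step 3 -- The population of the source, backwards in time.}
The set $K(t):=\Phi_{s_1,t}(\B(a,r))$ has mass at least $p-\varepsilon>2\varepsilon$. It is disjoint from the sets $K_{a'}(t)$, because this is true at the good time $s_1$.

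Let $t\in[s_0,s_1]$ be good. By \eqref{eq:masses}, the set $\mathcal U$ has mass at most $\bar\rho(S')+\varepsilon$. It contains the disjoint sets $K_{a'}(t)$, whose total mass is at least $\bar\rho(S')-\varepsilon$. So it cannot contain $K(t)$. The atoms lighter than $a$ have mass less than $p-3\varepsilon$. Therefore $(\ast)$ gives $K(t)\subset\B(a,4r)$, provided $\diam K(t)<3r$.

The continuity argument of Step 2, run backwards from $s_1$, now yields $\diam K(t)\le2re^{H(t)-H(s_1)}$ on $[s_0,s_1]$. On $[0,s_0]$ we use the crude bound on the growth rate. With \eqref{eq:pliss}, we obtain
\[\diam K(0)\le2r\exp\big(-H(s_1)+C_1(s_0+\En)\big)\le2r\exp(-\lambda T+C\En).\]
Since $\rho^0$ is an atomless probability measure, the diameters of sets of $\rho^0$-mass at least $p/2$ have a positive lower bound. Hence $C\En\ge\lambda T-C(\rho^0)$.
\end{proof}

\section{Sharpness of the lower bounds}\label{sec:sharp}

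We now introduce a class of problems in which the optimal cost has the orders found in Theorem \ref{thm:lower}, and then discuss two examples.

\subsection{Exact growth of the optimal cost}

Given a measure $\bar\rho=\sum_{i=1}^Np_i\delta_{a_i}$ with $N$ distinct atoms, we consider $(\mathcal P)$ with controls in $\R^k$, with $\varphi=0$, and with
\begin{equation}\label{eq:model}
\begin{gathered}
f(\mu,x,u)=u,\qquad g(\mu,z)=g_0(\rho,z)+\sum_{j=1}^km_j\,g_j(z),\qquad m:=\int y\dd\mu,\\
L(\mu,x,u)=|u|^2+|y|^2+\psi(z)+\sum_{i=1}^N\Big(\int\chi_i\dd\rho-p_i\Big)^2 .
\end{gathered}
\end{equation}
For $\gamma=(\gamma_1,\dots,\gamma_N)\in(\R^n)^N$ and a vector field $b$, we write $\mathsf J_\gamma b:=(b(\gamma_i),\D b(\gamma_i))_{1\le i\le N}$.

\begin{hypC}
We have $n\ge2$, and the following holds.
\begin{enumerate}
\item[$(i)$] $g_0(\rho,z)=\int G(z,z')\dd\rho(z')$, and $g_0(\bar\rho,a_i)=0$ for all $i$. The maps $G,g_1,\dots,g_k$ are smooth, with bounded derivatives of each positive order.
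\item[$(ii)$] There is an open ball containing $S$ such that, for each $\gamma$ in the set $\mathcal X$ of $N$-tuples of distinct points of this ball, the linear map $m\mapsto\mathsf J_\gamma\sum_jm_jg_j$ is onto $(\R^n\times\R^{n\times n})^N$.
\item[$(iii)$] The function $\psi$ is smooth with bounded Hessian, and lies between two positive multiples of $\dist(\cdot,S)^2$. Each $\chi_i$ is smooth and bounded with bounded derivatives, equals $1$ near $a_i$, and vanishes near the other atoms.
\end{enumerate}
\end{hypC}

Item $(ii)$ holds if the $g_j$ coincide on the ball with a basis of the polynomial vector fields of degree at most $2N-1$. Indeed, one can interpolate with products of an affine field and $\prod_{j\ne i}|z-\gamma_j|^2$. The matrices $A_i:=A(a_i)$ can be prescribed arbitrarily, already with $G$ independent of $z'$.

We set $\bar\mu:=\delta_0\otimes\bar\rho$, $\bar u:=0$, $q:=1$, $m^0:=\int y\dd\mu^0$, and
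\[F(\rho):=\int\psi\dd\rho+\sum_i\Big(\int\chi_i\dd\rho-p_i\Big)^2,\qquad\ell(\mu):=\int|y|^2\dd\mu+F(\rho).\]
The next lemma is proven in Appendix \ref{app}.

\begin{lem}[Elementary properties of the model]\label{lem:model}
Assume Hypotheses \textnormal{(C)}.
\begin{enumerate}
\item[$(a)$] Hypotheses \textnormal{(P)} hold. With zero stationary costate, all of \textnormal{(ET)} holds except possibly vertical stabilizability, which holds exactly when all the $A_i$ are Hurwitz.
\item[$(b)$] One has $C^{-1}\dev(\mu)^2\le\ell(\mu)\le CW_2(\mu,\bar\mu)^2$ and $W_2(\mu,\bar\mu)^2\le C(\ell(\mu)+\ell(\mu)^{1/2})$. In particular $(\bar\mu,0)$ is the unique stationary pair of minimal cost.
\item[$(c)$] Optimal pairs exist, $V_T$ is continuous on $\Pt(\R^d)$, and
\[V_T(\mu^0)=\tanh(T)\int|y-m^0|^2\dd\mu^0+\min_{m\in H^1,\ m(0)=m^0}\int_0^T\big(|\dot m|^2+|m|^2+F(\rho(t))\big)\dd t,\]
where $\rho(\cdot)$ is driven by $m(\cdot)$. Each such $m(\cdot)$ is realized, at the corresponding cost, by the control $u=\dot m-\tanh(T-t)(y-m)$.
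\end{enumerate}
\end{lem}

\begin{thm}[Growth of the optimal cost]\label{thm:sharp}
Assume Hypotheses \textnormal{(C)} and $p_1=\dots=p_N$. There is $\varepsilon>0$ such that the following holds for every $\mu^0\in\Pt(\R^d)$ satisfying
\begin{equation}\label{eq:small}
\Ent(\rho^0)<+\infty,\qquad|m^0|\le\varepsilon,\qquad\rho^0(\B(a_i,\varepsilon))=p_i\quad\text{for all }i.
\end{equation}
\begin{enumerate}
\item[$(a)$] If $\mathsf s(A_i)\le0$ for all $i$, then $\sup_TV_T(\mu^0)<+\infty$.
\item[$(b)$] Otherwise, for any family $(\mu_T^*)$ of optimal curves,
\[V_T(\mu^0)\ \asymp\ \int_0^T\dev(\mu_T^*(t))^2\dd t\ \asymp\ \inf_{\mu(\cdot)\ \mathrm{admissible}}\int_0^TW_2(\mu(t),\bar\mu)^2\dd t\ \asymp\ \omega_\Theta(T).\]
\end{enumerate}
In particular, optimal curves have the averaged turnpike property \eqref{eq:avg} if and only if $\Theta\le0$.
\end{thm}

The competitors that we build alternate long rests at the atoms with manoeuvres of unit duration. Rotating the clusters averages their expansion rates over the directions, as the next lemma shows. Permuting them averages these rates over the atoms.

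\begin{lem}[Averaging by rotations]\label{lem:rot}
For every $A\in\R^{n\times n}$ and $\tau>0$, there is $Q\in SO(n)$ such that $(Qe^{\tau A})^n=(-1)^{n-1}e^{\tau\tr A}\,\Id$.
\end{lem}

\begin{proof}
Let $e^{\tau A}=U\Sigma V^\top$ be a singular value decomposition. Then $\det U=\det V$ and $\det\Sigma=e^{\tau\tr A}$. Define $\Pi\in SO(n)$ by $\Pi e_i=e_{i+1}$ for $i<n$ and $\Pi e_n=(-1)^{n-1}e_1$, and let $Q:=V\Pi U^\top$. Then $Qe^{\tau A}=V\Pi\Sigma V^\top$, and $(\Pi\Sigma)^n=(-1)^{n-1}\det(\Sigma)\,\Id$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
The lower bounds in $(b)$ follow from Theorem \ref{thm:lower}, \eqref{eq:dev} and Lemma \ref{lem:model}. The last assertion follows from $(a)$, $(b)$ and Lemma \ref{lem:model}-$(b)$. For the upper bounds, Lemma \ref{lem:model} shows that it suffices to construct a Lipschitz curve $m:[0,+\infty)\to\R^k$ with $m(0)=m^0$ such that
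\[\mathsf e(t):=|m(t)|^2+|\dot m(t)|^2+W_2(\rho(t),\bar\rho)^2\]
satisfies $\int_0^T\mathsf e=O(1)$ in case $(a)$, and $\int_0^T\mathsf e=O(\omega_\Theta(T))$ in case $(b)$.

\medskip\noindent\textit{Step 1 -- Tracking a program.}
A \emph{program} is a smooth map $(\gamma,B):[1,+\infty)\to\mathcal X\times(\R^{n\times n})^N$ such that $\gamma$ stays in a compact subset of $\mathcal X$, the maps $\dot\gamma,\ddot\gamma,B,\dot B$ are bounded, and $(\gamma_i,\dot\gamma_i,B_i)(1)=(a_i,0,A_i)$. Let $\mathsf R_\gamma$ be a right inverse of the map in (C)-$(ii)$ depending smoothly on $\gamma$, for instance the pseudo-inverse. Define the feedback
\[\mathsf m(t,\rho):=\mathsf R_{\gamma(t)}\Big[\big(\dot\gamma_i(t),B_i(t)\big)_i-\mathsf J_{\gamma(t)}g_0(\rho,\cdot)\Big].\]
We use $m(t):=(1-t)m^0+t\,\mathsf m(1,\rho(t))$ on $[0,1]$, and $m(t):=\mathsf m(t,\rho(t))$ for $t\ge1$. The closed-loop equation for the flow map is a locally Lipschitz differential equation in $C^0(\supp\rho^0,\R^n)$. Its solution exists as long as it stays bounded.

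The $i$-th \emph{cluster} consists of the agents starting in $\B(a_i,\varepsilon)$, and has mass $1/N$. For such an agent with position $Z(t)$, let $\xi(t):=Z(t)-\gamma_i(t)$. Let $R(t)$ be the supremum of $|\xi(t)|$ over all agents. The map $\mathsf m(1,\cdot)$ does not depend on the program and vanishes at $\bar\rho$. Gr\"onwall's lemma therefore gives $R(1)\le C\varepsilon$ and $\int_0^1\mathsf e\le C$ for small $\varepsilon$.

For $t\ge1$, the field $g(\mu(t),\cdot)$ has value $\dot\gamma_i$ and Jacobian $B_i$ at $\gamma_i$. As long as $R\le1$, the vector $m$ and the speeds of the agents are bounded, and hence so is $\dot m$. Taylor's formula then gives
\begin{equation}\label{eq:track}
|\dot\xi-B_i\xi|\le C|\xi|^2\qquad\text{and}\qquad\mathsf e\le C,
\end{equation}
where $C$ depends on the program only through its compact set and its bounds.

A \emph{rest interval} is one on which $\gamma$ is a constant permutation of $(a_1,\dots,a_N)$ and $B_i=A(\gamma_i)-\sigma(t)\Id$ for a scalar damping $\sigma$. On such an interval $W_2(\rho,\bar\rho)\le R$, because the masses are equal. Moreover $(0,A(\gamma_i))_i=\mathsf J_\gamma g_0(\bar\rho,\cdot)$, and the agents have speed at most $CR$. Therefore
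\begin{equation}\label{eq:rest}
\mathsf e\le C\big(R^2+\sigma^2+\dot\sigma^2\big)\qquad\text{on rest intervals.}
\end{equation}

\noindent\textit{Step 2 -- Proof of $(a)$.}
Take the single rest interval $[1,+\infty)$, with $\sigma(t):=3n(t^{-1}-t^{-2})$. For $1\le s\le t$ we have $|e^{(t-s)A_i}|\le Ct^{n-1}$, so the propagator of $B_i$ from $s$ to $t$ has norm at most $Cs^{3n}t^{-2n-1}$. By \eqref{eq:track} and Duhamel's formula,
\[R(t)\le Ct^{-2n-1}\Big(R(1)+\int_1^ts^{3n}R(s)^2\dd s\Big).\]
For $\varepsilon$ small, a continuity argument gives $R(t)\le2CR(1)t^{-2n-1}$ for all $t\ge1$. Then $\mathsf e(t)\le Ct^{-2}$ by \eqref{eq:rest}, which proves $(a)$.

\medskip\noindent\textit{Step 3 -- Manoeuvres and cycles.}
Fix a smooth function $\vartheta:[0,1]\to[0,1]$ equal to $0$ near $0$ and to $1$ near $1$. Given $a,a'\in S$ and $Q\in SO(n)$, write $Q=e^\Xi$ with $\Xi$ skew-symmetric and $|\Xi|\le\pi$. For $t\in[0,1]$, set
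\[P(t):=e^{(t-1)\vartheta(t)A(a')}\,e^{\vartheta(t)\Xi}\,e^{t(1-\vartheta(t))A(a)}.\]
The matrix $\dot PP^{-1}$ equals $A(a)$ near $0$ and $A(a')$ near $1$. Its propagator over $[0,1]$ is $Q$, and it is bounded in $C^1$ uniformly in $Q$. We call it a \emph{manoeuvre} from $a$ to $a'$ with rotation $Q$. Since $n\ge2$, the open set $\mathcal X$ is connected. We fix a smooth path in $\mathcal X$ from $(a_1,\dots,a_N)$ to $(a_2,\dots,a_N,a_1)$, defined on $[0,1]$ and constant near its endpoints.

Let $\tau\ge1$ and $0\le\Delta\le(N|\Theta|+2)\tau$, and let $Q_j$ be given by Lemma \ref{lem:rot} for $(A_j,\tau)$. A \emph{cycle} with parameters $(\tau,\Delta)$ is the following piece of program.
\begin{itemize}
\item[$\diamond$] It has $N$ stages. Each stage consists of $n$ rest intervals of length $\tau$, each followed by a manoeuvre.
\item[$\diamond$] The cluster which begins a stage at $a_j$ receives the rotation $Q_j$ in all $n$ manoeuvres of that stage. Its centre stays at $a_j$ during the first $n-1$ of them. During the last one it follows the fixed path to $a_{j+1}$, with $a_{N+1}:=a_1$.
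\item[$\diamond$] The damping vanishes except on the first rest interval of the cycle. There $\sigma(t)=(\Delta/\tau)\,\vartheta'(t/\tau)$, with time counted from the beginning of the cycle.
\end{itemize}
Any succession of cycles is a program, whose compact set and bounds do not depend on the parameters.

In one cycle, each cluster spends one stage at each atom. Since $\sum_j\tr A_j=N\Theta$, Lemma \ref{lem:rot} shows that the propagator of every $B_i$ over the cycle is $\pm e^{N\Theta\tau-\Delta}\,\Id$.

Let $R_{\rm in}$ and $R_{\rm out}$ be the values of $R$ at the two ends of the cycle, whose duration is at most $2nN\tau$. We apply Gr\"onwall's lemma and then Duhamel's formula to \eqref{eq:track}. This gives a constant $\kappa_0>0$, independent of $(\tau,\Delta)$, such that $R_{\rm in}<e^{-\kappa_0\tau}$ implies
\begin{equation}\label{eq:cycle}
R\le e^{\kappa_0\tau}R_{\rm in}\ \text{ during the cycle},\qquad R_{\rm out}\le e^{N\Theta\tau-\Delta}R_{\rm in}+e^{\kappa_0\tau}R_{\rm in}^2.
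\end{equation}

\noindent\textit{Step 4 -- Concatenation of cycles.}
Let $\kappa:=\kappa_0+2$. Let $(\tau_l)_{l\ge0}$ be a nondecreasing sequence with $\tau_0\ge1$ and $\kappa(\tau_{l+1}-\tau_l)\le\tau_l$, and set
\[\Delta_l:=\big(N\Theta\tau_l+\kappa(\tau_{l+1}-\tau_l)+1\big)_+\ \le\ (N|\Theta|+2)\tau_l.\]
We run the cycles $(\tau_l,\Delta_l)$ in succession, and call $R_l$ the value of $R$ at the beginning of the $l$-th one. We claim that $R_l\le e^{-\kappa\tau_l}$ for all $l$. This holds for $l=0$ if $\varepsilon$ is small. If it holds for some $l$, then \eqref{eq:cycle} gives
\[R_{l+1}\le e^{-1}e^{-\kappa\tau_{l+1}}+e^{-(\kappa+2)\tau_l}\le2e^{-1}e^{-\kappa\tau_{l+1}},\]
which proves the claim. In particular $R\le e^{-2\tau_l}$ during the $l$-th cycle. By \eqref{eq:track} and \eqref{eq:rest}, the integral of $\mathsf e$ over this cycle is at most
\begin{equation}\label{eq:cost}
C\big(1+\tau_le^{-4\tau_l}+\Delta_l^2/\tau_l\big).
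\end{equation}

\noindent\textit{Step 5 -- Choice of the resting times.}
The following sequences meet the requirements of Step 4.
\begin{itemize}
\item[$\diamond$] If $\Theta<0$, take $\tau_l:=(1+\delta)^l$ with $\kappa\delta:=\min\{1,N|\Theta|\}$. Then $\Delta_l\le1$, and $O(\log T)$ cycles meet $[0,T]$.
\item[$\diamond$] If $\Theta=0$, take $\tau_l:=(l+3\kappa)^2$, so that $\kappa(\tau_{l+1}-\tau_l)\le3\kappa\sqrt{\tau_l}\le\tau_l$. Then $\Delta_l\le(3\kappa+1)\sqrt{\tau_l}$, and $O(T^{1/3})$ cycles meet $[0,T]$.
\item[$\diamond$] If $\Theta>0$, take $\tau_l:=1$. Then $\Delta_l=N\Theta+1$, and $O(T)$ cycles meet $[0,T]$.
\end{itemize}
In each case \eqref{eq:cost} is bounded uniformly in $l$. Hence $\int_0^T\mathsf e=O(\omega_\Theta(T))$, which completes the proof.
\end{proof}

\subsection{Two examples}

The first example separates the Eulerian and Lagrangian turnpike properties. It also shows that equality of the masses cannot be dropped from Theorem \ref{thm:sharp}.

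\begin{cor}[A source and a sink]\label{cor:two}
Assume Hypotheses \textnormal{(C)} with $N=2$, where $a_1$ is a source and $a_2$ is a sink. Let $\mu^0$ satisfy \eqref{eq:small} with $\varepsilon$ small enough. Then optimal curves satisfy \eqref{eq:avg} if and only if
\[p_1=p_2\qquad\text{and}\qquad\tr A_1+\tr A_2\le0.\]
In all cases, $\int_0^T\|X(t)-\bar X\|^2_{L^2_{\mathbb P}}\dd t\ge cT$ for large $T$, for every Lagrangian trajectory with initial law $\mu^0$ and every $\bar X$ with law $\bar\mu$.
\end{cor}

\begin{proof}
Apply Theorem \ref{thm:sharp} if $p_1=p_2$, and Theorem \ref{thm:mass} otherwise. The last claim is Proposition \ref{prop:lag}.
\end{proof}

In the second example, $n=2$, $k=8$ and $\bar\mu=\delta_0$. Given $\beta>0$, we take
\begin{equation}\label{eq:saddle}
g_0(z)=(z_1,-\beta z_2),\qquad g_7(z)=(\cos z_2,0),\qquad g_8(z)=(\sin z_2,0),\qquad L=|u|^2+|x|^2,
\end{equation}
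and we let $g_1,\dots,g_6$ be a basis of the affine vector fields. Hypotheses (C) hold with $N=1$ and $\chi_1\equiv1$, and $\Theta=1-\beta$.

\begin{prop}[A planar saddle]\label{prop:saddle}
For the problem \eqref{eq:model}, \eqref{eq:saddle} and $\mu^0\in\Pt(\R^{10})$, the following holds.
\begin{enumerate}
\item[$(a)$] If $\Ent(\rho^0)<+\infty$, then $V_T(\mu^0)$ is of order $\log T$ for $\beta>1$, $T^{1/3}$ for $\beta=1$, and $T$ for $\beta<1$.
\item[$(b)$] If $\rho^0$ is finitely supported, then $\sup_TV_T(\mu^0)<+\infty$.
\item[$(c)$] If $\beta<1$, then $\liminf_TV_T(\mu^0)/T=0<\limsup_TV_T(\mu^0)/T$ for all $\mu^0$ in a dense $G_\delta$ subset of $\Pt(\R^{10})$.
\end{enumerate}
\end{prop}

\begin{proof}
$(a)$ The lower bound follows from Theorem \ref{thm:lower} and Lemma \ref{lem:model}. For the upper bound, repeat the proof of Theorem \ref{thm:sharp} with $\gamma\equiv0$ and a right inverse that uses only the affine fields. Then $m(\cdot)$ does not depend on $\rho$, and $\dot Z=B(t)Z$ exactly for $t\ge1$. By linearity, the estimates obtained for small $Z(1)$ give $\int_1^T|Z|^2\le C\omega_\Theta(T)|Z(1)|^2$ for every agent and all large $T$. It remains to integrate against $\rho(1)\in\Pt(\R^2)$.

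$(b)$ Bring $m$ to $0$ in unit time. Next, use the affine fields to perform a manoeuvre, whose rotation is chosen so that the $J$ atoms of $\rho$ end with pairwise distinct second coordinates $h_1,\dots,h_J$. Reset time to $0$, and use only $m_7,m_8\in C_c^\infty(0,1)$. The first coordinate of the $j$-th atom then satisfies
\[e^{-1}z_1^j(1)=z_1^j(0)+\int_0^1e^{-t}\Big(m_7(t)\cos(e^{-\beta t}h_j)+m_8(t)\sin(e^{-\beta t}h_j)\Big)\dd t.\]
These integrals define a linear map into $\R^J$. A vector $(c_j)$ orthogonal to its range satisfies $\sum_jc_je^{\mathrm ish_j}=0$ for all $s\in(e^{-\beta},1)$, and is therefore zero. So the map is onto, and we can place all the atoms on the stable axis $\{z_1=0\}$. Taking $m=0$ afterwards gives a finite total cost.

$(c)$ By Theorem \ref{thm:lower}, there is $c>0$ such that $V_T(\mu^0)>cT$ for large $T$ whenever $\Ent(\rho^0)<+\infty$. For $j\ge1$, consider the sets
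\[\{\mu^0:\ V_T(\mu^0)>cT\text{ for some }T\ge j\},\qquad\{\mu^0:\ V_T(\mu^0)<T/j\text{ for some }T\ge j\}.\]
They are open by Lemma \ref{lem:model}-$(c)$. They are dense, since they contain the data of $(a)$ and $(b)$ respectively. We conclude by Baire's theorem.
\end{proof}

\section{Conclusion and perspectives}\label{sec:conc}

For passive variables and initial data of finite entropy, the Hurwitz condition contained in the vertical hypothesis of \cite{BCST26} is necessary for an exponential estimate. An unstable eigenvalue costs at least $\log T$, $T^{1/3}$ or $T$, depending on the sign of the mean divergence, and none of these bounds can be improved under Hypotheses (P). We leave the following questions open.
\begin{itemize}
\item[$\diamond$] Theorems \ref{thm:mass} and \ref{thm:sharp} do not cover all configurations with unequal masses. Saddles should allow clusters to be split and merged, and we do not know the exact criterion for \eqref{eq:avg} in general.
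\item[$\diamond$] Our upper bounds use enough actuators to prescribe first-order jets. We do not know which orders occur when the actuators only satisfy a Lie bracket condition.
\item[$\diamond$] Proposition \ref{prop:saddle}-$(c)$ shows that singular initial data can behave irregularly. It would be interesting to relate the growth of $V_T$ to the dimension of $\rho^0$.
\end{itemize}

\appendix
\section{Proof of Lemma \ref{lem:model}}\label{app}

$(a)$ Hypotheses (P) follow from (C)-$(i)$ and $|m|\le W_1(\mu,\bar\mu)$. The Hamiltonian of \cite{BCST26} is $\langle p,v\rangle-L$. At zero costate, its horizontal and vertical Hessians both have $uu$-block $-2\,\Id$ and vanishing $xu$-block. Their $xx$-block is the multiplication by $-\mathrm{diag}(2\,\Id,\D^2\psi(a_i))$, because the $\chi_i$ are locally constant near $S$. This block is negative definite by (C)-$(iii)$. This gives (ET)-$(i)$, $(ii)$ and $(iv)$ with invertible observation operators, and hence both detectability conditions.

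The horizontal linearization is a finite-dimensional system in the displacements $(\delta y_i,\delta z_i)$ of the atoms. The range of $\mathcal H_{pu}$ consists of all $y$-displacements. The operator $\mathcal H_{px}$ maps such a displacement to $\delta z_i=\sum_j\delta m_j\,g_j(a_i)$, where $\delta m:=\sum_lp_l\,\delta y_l$. By (C)-$(ii)$ every $z$-displacement is obtained in this way, so the system is controllable. The vertical linearization at $a_i$ is $\delta\dot y=\delta u$, $\delta\dot z=A_i\,\delta z$, which is stabilizable exactly when $A_i$ is Hurwitz.

\medskip
$(b)$ The bound $\ell\le CW_2^2$ is immediate from (C)-$(iii)$. Partition $\R^n$ into Borel cells $D_i$ on which $a_i$ is a nearest atom. Since $|\mathbf 1_{D_i}-\chi_i|\le C\dist(\cdot,S)$, we have $\sum_i|\rho(D_i)-p_i|\le C\ell(\mu)^{1/2}$. Send each $(y,z)\in\R^k\times D_i$ to $(0,a_i)$, and then redistribute the excess masses between the atoms. This gives $W_1(\mu,\bar\mu)\le C\ell(\mu)^{1/2}$ and $W_2(\mu,\bar\mu)^2\le C(\ell(\mu)+\ell(\mu)^{1/2})$, which yields the remaining inequalities.

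\medskip
$(c)$ Along an admissible pair, $m\in H^1$ and $\dot m=\int u\dd\mu$. By Gr\"onwall's lemma for the characteristics, $\rho(\cdot)$ is uniquely determined by $(m,\rho^0)\in C^0\times\Pt(\R^n)$, with Lipschitz dependence on bounded sets. The cost is the sum of the integral minimized in the statement and of
\[\int_0^T\!\!\int\big(|u-\dot m|^2+|y-m|^2\big)\dd\mu\dd t=\tanh(T)\int|y-m^0|^2\dd\mu^0+\int_0^T\!\!\int\big|u-\dot m+\tanh(T-t)(y-m)\big|^2\dd\mu\dd t.\]
This identity is obtained by differentiating $\tanh(T-t)\int|y-m|^2\dd\mu(t)$ in time. It proves the formula for $V_T$ and the claim on $u$.

The minimum over $m$ is attained, because minimizing sequences are bounded in $H^1$ and thus have uniformly convergent subsequences. Finally, let $\mu^0$ range over a bounded set. Comparison with $\dot m=0$ confines the optimal $\dot m$ to a bounded subset of $L^2$, on which the cost is Lipschitz in $\mu^0$ uniformly in $\dot m$. Hence $V_T$ is continuous. \qed

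\end{document}
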